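# Provable Necessity of Storing the Sample in Efficient Generative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept class that is efficiently PAC learnable can always be learned with hypotheses far smaller than the training sample. Kearns et al. (1994) conjectured that this converse of Occam's razor fails when the task is to learn a generator for a distribution. We prove that it does fail, under either the quadratic residuosity or the decisional Diffie–Hellman assumption. We construct a class of distributions with small generators that is learned to Kullback–Leibler error $\varepsilon$ from $m^\star=O(\log(1/\delta)/\varepsilon)$ examples, simply by retrieving a stored example and re-randomizing it. Every polynomial-time learner for the class must keep $\Omega(1)$ bits for each ciphertext in such a sample, whatever its architecture and however many examples it draws. The proof takes the counting bound that separates in-weight from in-tool factual recall and applies it to facts planted under encryption. We also show that sublinear compression is always possible in total variation when hypotheses can evaluate their own probabilities.

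## 1 Introduction

Training a model is usually understood as compressing data. The examples are absorbed into a much smaller set of weights and can then be discarded. Retrieval-augmented systems work differently, since they keep the examples and consult them when producing an output. This raises a basic question: if a distribution can be learned efficiently by keeping the data, can it also be learned efficiently by a compact model?

For distribution-free classification, the answer is yes. Short consistent hypotheses generalize (Blumer et al., 1987). Conversely, boosting turns any efficient PAC learner into one whose hypothesis size is polylogarithmic in $1/\varepsilon$ (Schapire, 1990; see also Board and Pitt, 1992).

Kearns et al. (1994), in the paper that introduced the computational model of distribution learning, conjectured that generators behave differently. They proposed a class built from quadratic residues which can be learned by storing the sample, and which they believed admits no efficient learner with succinct hypotheses. To our knowledge, no class has been proved to have this property.

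Our starting point is the work of Houliston et al. (2025) on factual recall. They count datasets to show that the size of an *in-weight* model must grow linearly with the number of facts it recalls, while an *in-tool* model of fixed size can look the facts up. Their count does not apply directly to our question, because a target with a small generator contains few independent facts. However, an efficient learner cannot see inside encrypted data. We run it on data that secretly contains many independent facts, show that it is forced to recall them, and then count.

**Contributions.** Under standard cryptographic assumptions, we prove the following.

1. We construct a class for which the hypothesis size of every efficient learner grows linearly with the sample complexity (Theorem 3.2). This holds for any representation of hypotheses and any polynomial number of examples.
2. The same class is learned by an in-tool generator with no trained parameters and one lookup per output (Theorem 4.1). Hence efficient distribution learning does not imply compression to any sublinear power of the sample size (Corollary 4.2).
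3. If hypotheses also evaluate their own probabilities, a sublinear power is always achievable in total variation (Proposition 5.1).

Our class is a many-key relative of the candidate of Kearns et al. We establish the separation they predicted, but we do not decide their particular candidate.

**Related work.** Feldman (2020) and Brown et al. (2021) show that memorization can be statistically necessary when the target has many independently chosen parts. Our targets have short descriptions, which an unbounded learner can recover. Garg et al. (2022) show that computational constraints can force larger models in supervised learning. We ask how size must grow with the accuracy for one fixed class of distributions.

Two ingredients of our proof come from earlier work. The use of unforgeable tags and local checks to force synthetic data to copy real records is due to Dwork et al. (2009) and Ullman and Vadhan (2011). Local analysis of a computation encrypted under independent keys is the no-signaling method of Kalai, Raz and Rothblum (2014). Appendix A gives further credits.

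## 2 Setting

Let $n$ be a security parameter. We write $\mathrm{negl}$ for a quantity smaller than every inverse polynomial in $n$. Security is always against polynomial-size circuits, and KL divergence is measured in nats.

A *hypothesis* is a bit string $h$. A fixed randomized sampler, running in time $\mathrm{poly}(n,1/\varepsilon,1/\delta)$, turns $h$ into a distribution $G_h$. This covers circuits, time-bounded programs, and neural generators with $P$ parameters of $b$ bits each, for which $|h|=bP$.

**Definition 2.1 (Learnability).** An *efficient learner* for a class $\mathcal D=(\mathcal D_n)$ receives $n,\varepsilon,\delta$ and independent examples from an unknown $D\in\mathcal D_n$. In time $\mathrm{poly}(n,1/\varepsilon,1/\delta)$ it outputs $h$ such that $\mathrm{KL}(D\|G_h)\le\varepsilon$ with probability at least $1-\delta$. It has *size* $s=s(n,\varepsilon,\delta)$ if this remains true when outputs longer than $s$ bits count as failures. Learning in total variation (TV) is defined in the same way.

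**Assumption 2.2 (Re-randomizable encryption).** There is a semantically secure, perfectly correct public-key encryption scheme for bits, with an efficient algorithm that maps $pk$ and any encryption of a bit $z$ to a fresh sample of $\mathrm{Enc}_{pk}(z)$.

The scheme of Goldwasser and Micali (1984) has this property under quadratic residuosity: one multiplies the ciphertext by a random square. ElGamal encryption has it under decisional Diffie–Hellman. As usual, algorithms may draw uniform elements of the underlying groups. We extend decryption so that it returns a bit on every string.

**Tags.** The lower bound uses an efficiently samplable random circuit
$$T:\{0,1\}^{\lambda}\times\{0,1\}\to\{0,1\}^n$$
that is *unforgeable*. This means that an efficient adversary with oracle access to $T$ finds $(x,b,T(x,b))$ for an unqueried pair $(x,b)$ with only negligible probability.

Assumption 2.2 implies one-way functions, and hence a pseudorandom function $F$ on $n$-bit strings (Håstad et al., 1999; Goldreich et al., 1986). Ishai et al. (2008) construct pairwise independent functions on $\ell$-bit strings that can be sampled efficiently as circuits with $O(\ell)$ gates. Fix a polynomial $\lambda\ge n$ that bounds the circuit size of $F$. Let $T$ apply such a function to $(x,b)$, truncate the result to $n$ bits, and apply $F$. This standard construction is unforgeable and has $S=O(\lambda)$ gates.

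We normalize $T$ to have exactly $S$ gates, each an arbitrary function of two distinct earlier wires. The last $n$ gates are the outputs, and the secret key is hard-wired into the gates. Set
$$W=2(\lambda+1)+5S=\Theta(\lambda).$$

**The class.** A distribution $D_{pk,\pi}\in\mathcal D_n$ is specified by:

- public keys $pk=(pk_1,\dots,pk_W)$, and
- a distribution $\pi$ on $\{0,1\}^W$ whose nonzero probabilities are multiples of $2^{-n}$ and are at least $1/16$.

An example is obtained by drawing $z\sim\pi$ and returning
$$\big(pk,\ \mathrm{Enc}_{pk_1}(z_1),\dots,\mathrm{Enc}_{pk_W}(z_W)\big).$$
Each target is thus a mixture of at most sixteen encrypted strings, and has a generator of size $\mathrm{poly}(n)$. The tags enter the definition of the class only through the number $W$.

## 3 In-Weight Lower Bound

We first adapt the counting bound of Houliston et al. to generators. A hypothesis of $s$ bits can reproduce only $O(s/\lambda)$ random names of length $\lambda$.

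**Lemma 3.1 (Capacity bound).** Fix distributions $Q_h$ on $\{0,1\}^\lambda$, indexed by the strings $h$ of length at most $s$. Let $X_1,\dots,X_m$ be independent uniform names in $\{0,1\}^\lambda$, with $m\le2^{\lambda/3}$. Let $h$ depend arbitrarily on these names, and take $N$ independent draws from $Q_h$. With probability at least $1-(Nm+2)2^{-\lambda/3}$, the draws contain at most
$$K=\lceil 3s/\lambda\rceil+1$$
distinct elements of $\{X_1,\dots,X_m\}$.

*Proof.* Let $A_h=\{x:Q_h(x)\ge2^{-\lambda/3}\}$, so that $|A_h|\le2^{\lambda/3}$. There are fewer than $2^{s+1}$ hypotheses. The probability that some $A_h$ contains $X_i$ for $K$ or more indices $i$ is therefore at most
$$2^{s+1}\big(m2^{-2\lambda/3}\big)^K\le2^{s+1-K\lambda/3}\le2^{1-\lambda/3}.$$
The probability that some draw equals a name $X_i$ outside $A_h$ is at most $Nm2^{-\lambda/3}$. ∎

**Theorem 3.2 (Size lower bound).** Suppose Assumption 2.2 holds, and let $\varepsilon,\delta$ be functions of $n$ with
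$$n^{-O(1)}\le\varepsilon,\delta\le \frac1{4W^2}.$$
For all sufficiently large $n$, every efficient learner for $\mathcal D$ has size
$$s\ \ge\ \frac{\lambda\ln(1/\delta)}{10^4\,\varepsilon}\ =\ \Omega\!\left(\frac{W\log(1/\delta)}{\varepsilon}\right).$$
Every efficient learner for $\mathcal D$ in total variation has size
$$s\ \ge\ \frac{\lambda\ln(1/\delta)}{10^4\,W^2\varepsilon^2}.$$

*Proof sketch.* The complete proof is in Appendix B.

*Planting facts.* We run the learner on data from outside the class. Each example encrypts a random name $X_i$, a random bit $B_i$, and a masked transcript of the computation of $T(X_i,B_i)$.

*Forcing recall.* Correctness of a transcript is a conjunction of checks on four positions each. On the positions of any one check, the planted data agrees with a member of $\mathcal D_n$, and the learner cannot tell what the other positions contain. Its generator must therefore almost always satisfy every check. Since tags cannot be forged, almost all outputs contain a training fact $(X_i,B_i)$.

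*Counting.* The generated bit must be nearly unbiased. The bits $B_i$ are hidden, so the learner cannot select a balanced subset of the facts. It must retain $\Omega(\log(1/\delta)/\varepsilon)$ of them, and Lemma 3.1 charges $\Omega(\lambda)$ bits for each.

## 4 In-Tool Upper Bound

An in-tool generator may read from an external table of training examples. For our class, a single lookup suffices.

**Theorem 4.1 (Learning by retrieval).** Let $0<\varepsilon,\delta<1$, and store
$$m^\star=\lceil512\ln(32/\delta)/\varepsilon\rceil$$
examples from $D\in\mathcal D_n$. Let $G$ retrieve a uniformly random stored example and re-randomize each of its ciphertexts. Then $\mathrm{KL}(D\|G)\le\varepsilon$ with probability at least $1-\delta$.

*Proof.* Write $D=D_{pk,\pi}$, and let $\hat\pi$ be the empirical distribution of the stored plaintexts. The generator outputs a fresh encryption of a draw from $\hat\pi$, so $\mathrm{KL}(D\|G)\le\mathrm{KL}(\pi\|\hat\pi)$.

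Apply Hoeffding's inequality to each of the at most sixteen atoms of $\pi$. With probability at least $1-\delta$, every atom $z$ satisfies $|\hat\pi(z)-\pi(z)|\le\sqrt\varepsilon/32$, and hence $\hat\pi(z)\ge1/32$. On this event,
$$\mathrm{KL}(\pi\|\hat\pi)\le\sum_z\frac{(\pi(z)-\hat\pi(z))^2}{\hat\pi(z)}\le16\cdot32\cdot\frac{\varepsilon}{1024}<\varepsilon.\qquad∎$$

Writing the table into the hypothesis gives an efficient learner in the sense of Definition 2.1. It stores $Wm^\star$ ciphertexts, while Theorem 3.2 requires $\Omega(Wm^\star)$ bits. The dependence on both $\varepsilon$ and $\delta$ is therefore tight in the range of that theorem.

The obstruction is purely computational. An unbounded learner can decrypt the sample and keep only the keys, the atoms and their counts, which takes $\mathrm{poly}(n)+O(\log m^\star)$ bits.

**Corollary 4.2 (No converse to Occam's razor).** Under Assumption 2.2, the class $\mathcal D$ has polynomial-size generators and is efficiently learnable from $m^\star$ examples. For every $\beta<1$ and every polynomial $p$, it has no efficient learner of size $p(n,1/\delta)\,(m^\star)^\beta$. The same holds in total variation, with $m^\star$ replaced by $O(\log(2/\delta)/\varepsilon^2)$.

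*Proof.* Take $\delta=1/(4W^2)$ and $\varepsilon=n^{-c}$. For a large enough constant $c$, the proposed size contradicts Theorem 3.2. The sample bound in total variation follows from Theorem 4.1 and Pinsker's inequality. ∎

## 5 When Compression Is Possible

One might try to prove Corollary 4.2 using a heavy-tailed list of pseudorandom facts, learned by a lookup table. Such a table can evaluate its own probabilities. In total variation, this ability always permits some compression.

**Proposition 5.1.** Assume that pseudorandom generators exist. Suppose a class of distributions on $\mathrm{poly}(n)$-bit strings is efficiently learnable in total variation from $m(\varepsilon)=\lceil A\varepsilon^{-a}\rceil$ examples, where $a>0$ and $A=\mathrm{poly}(n,1/\delta)\ge1$. Suppose also that $(h,x)\mapsto G_h(x)$ is efficiently computable. Then, for inverse-polynomial $\varepsilon,\delta$ and large $n$, the class is efficiently learnable with error $5\varepsilon$, failure probability $8\delta$, and size
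$$\mathrm{poly}(n,1/\delta)\cdot m(\varepsilon)^{a/(a+1)}.$$

*Proof.* Let $m=m(\varepsilon)$ and $\varepsilon_0=\varepsilon^{a/(a+1)}$. Consider the following procedure.

1. Learn a fine model $G_*$ with error $\delta\varepsilon/m$. Learn a coarse model $G_0$ with error $\varepsilon_0$ from $m(\varepsilon_0)$ examples.
2. Draw $x_1,\dots,x_m$ from $G_0$.
3. Keep each $x_i$ with probability $\min\{1,G_*(x_i)/G_0(x_i)\}$. Otherwise replace it by a draw from the normalized positive part of $G_*-G_0$, obtained by rejection sampling from $G_*$.
4. Run the learner with error $\varepsilon$ on the resulting points, obtaining $G$.

After step 3, the points are independent draws from $G_*$. If step 1 succeeds, their joint law is within $\delta$ of $D^m$, and the expected number of replacements is at most $2\varepsilon_0m$. The expected number of rejection-sampling proposals is at most $m$. Abort if either count exceeds $1/\delta$ times its bound. With probability at least $1-6\delta$, there is no abort and $\mathrm{TV}(G,G_*)\le2\varepsilon$.

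Now generate the coins used to train $G_0$, and those of steps 2 and 4, from one pseudorandom seed of $n$ bits. The distance
$$\mathrm{TV}(G,G_*)=\mathbb E_{x\sim G_*}\big(1-G(x)/G_*(x)\big)_+$$
can be estimated efficiently to within $\varepsilon$, except with negligible probability. The event that there is no abort and the estimate is at most $3\varepsilon$ is thus efficiently testable. Its probability remains at least $1-6\delta-\mathrm{negl}$, since a distinguisher can have its examples from $D$ hard-wired by averaging. Accounting once more for a failure of $G_*$, we obtain $\mathrm{TV}(G,D)\le5\varepsilon$ with probability at least $1-8\delta$.

The sampler can recompute $G$ from the seed, the $m(\varepsilon_0)$ coarse examples, and the at most $2\varepsilon_0m/\delta$ replacements with their indices. Both counts are $O(A\varepsilon^{-a^2/(a+1)}/\delta)$. ∎

## 6 Discussion

The counting bound of Houliston et al. explains the advantage of retrieval when the facts are truly independent. Our results show that the advantage can persist when the whole data distribution has a short description. For an efficient learner, the size of the model is then governed by the number of facts that the data could be hiding. The link between efficient learning and compression, which holds for classifiers, therefore fails for generators.

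**Limitations.** The class is artificial, and the lower bound rests on a cryptographic assumption. The bound requires $\varepsilon$ and $\delta$ to be below a fixed inverse polynomial in $n$. Measured in bits, the upper and lower bounds differ by the length of one ciphertext.

Our proof also needs many independent keys. The candidate of Kearns et al., which we paraphrase from memory, uses a single modulus, and its status remains open. A proof for one key would presumably need special properties of the scheme, since a fully homomorphic scheme would let the learner count the plaintexts under encryption.

# Appendix

## A Extended Related Work

**Generators and compression.** Kearns et al. (1994) and Naor (1996) separate learning with a generator from learning with an evaluator. Those results concern whether efficient learning is possible at all. Ben-David et al. (2023) study learnability and sample compression of distributions without computational constraints.

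**Hardness of synthetic data.** Dwork et al. (2009) and Ullman and Vadhan (2011) conclude that some training record is leaked. We need a learnable class on which the learner's guarantee can be invoked, and a tight count of how many records are retained. Re-randomizable encryption under independent keys supplies the first. The hidden bits $B_i$ supply the second.

**Technical tools.** Our masked transcripts are a simple version of the private circuits of Ishai, Sahai and Wagner (2003). The grouping argument in Lemma B.1 follows Montgomery-Smith (1990). Proposition 5.1 uses the familiar idea of describing samples relative to shared randomness, as in Harsha et al. (2007).

## B Theoretical Details

This appendix proves Theorem 3.2. We first record an anti-concentration bound.

**Lemma B.1.** Let $w_1,\dots,w_K\ge0$ have sum at least $1/2$, and let $\sigma_1,\dots,\sigma_K$ be independent uniform signs. For every integer $R\ge1$,
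$$\Pr\Big[\sum_iw_i\sigma_i\ge\frac1{4\sqrt{\lceil K/R\rceil}}\Big]\ge11^{-R}.$$

*Proof.* Split the indices into at most $R$ groups of size at most $\lceil K/R\rceil$. For a group $I$, the sum $U=\sum_{i\in I}w_i\sigma_i$ is symmetric and satisfies $\mathbb EU^4\le3(\mathbb EU^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32>1/11$,
$$U\ge\tfrac12\|w_I\|_2\ge\frac{\|w_I\|_1}{2\sqrt{\lceil K/R\rceil}}.$$
The groups are independent, and summing over them gives the claim. ∎

**Proof of Theorem 3.2.** Fix an efficient learner of size $s$. By stopping it at its time bound and discarding long outputs, we may assume that on *every* input it runs in polynomial time, reads at most $m=\mathrm{poly}(n)$ examples, and outputs at most $s$ bits.

We treat both error measures together. Put $\tau=\sqrt{\varepsilon/2}$ for KL and $\tau=\varepsilon$ for TV. When the learner succeeds on a target $D$,
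$$G_h(\operatorname{supp}D)\ge1-\varepsilon\qquad\text{and}\qquad\mathrm{TV}(D,G_h)\le\tau.\tag{1}$$
For KL, the first bound follows from $\mathrm{KL}(D\|G_h)\ge-\ln G_h(\operatorname{supp}D)$, and the second is Pinsker's inequality.

**Records.** Given $T$ and a fact $(x,b)$, we define a random *record* in $\{0,1\}^W$. Each wire $u$ of $T$ has a value $v_u$ on input $(x,b)$ and receives an independent uniform bit $r_u$. Its two *shares* are
$$u_0=r_u,\qquad u_1=r_u\oplus v_u.$$
Each of the $\lambda+1$ input wires occupies two positions of the record, which hold its shares.

Consider a gate $u=\varphi(a,a')$. Over $\mathbb F_2$, the function $\varphi$ is a linear combination of $1,a,a',aa'$. Hence there are functions $\varphi_{ij}$ such that
$$\varphi(a_0\oplus a_1,\ a_0'\oplus a_1')=\bigoplus_{i,j\in\{0,1\}}\varphi_{ij}(a_i,a_j').$$
The gate occupies five positions. The first holds $r_u$, and each of the next four adds one term $\varphi_{ij}(a_i,a'_j)$ to the preceding position. The first and fifth positions are therefore the shares of $u$.

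We call each of these addition equations a *check*. There are $4S$ checks. Each involves four positions and has eight solutions.

For any $z\in\{0,1\}^W$, define $\mathrm{name}(z)$, $\mathrm{val}(z)$ and $\mathrm{tag}(z)$ by adding the two share positions of each wire of $x$, of $b$, and of the output, respectively. These positions do not depend on $T$. By induction over the gates,
$$z\text{ passes every check}\ \Longrightarrow\ \mathrm{tag}(z)=T(\mathrm{name}(z),\mathrm{val}(z)).\tag{2}$$

▶ **Fact 1: for every $T$ and $(x,b)$, the four positions of any check are uniformly distributed over its eight solutions.**

The wires $a$ and $a'$ are distinct, so $a_i$ and $a'_j$ are independent uniform bits. The preceding partial sum is $r_u$ plus a function of $r_a$ and $r_{a'}$, so it is uniform and independent of both. The check determines the fourth position.

**Experiments.** Let $J\subseteq[W]$ be a set of positions, which may be computed efficiently from $T$. The experiment $\mathsf E(J)$ is as follows.

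1. Draw $T$, $W$ independent key pairs, and $m$ independent uniform facts $(X_i,B_i)$.
2. Form an independent record for each fact, and set its positions outside $J$ to zero.
3. Encrypt position $j$ of each record under $pk_j$, attach $pk$, and run the learner on these examples to obtain $h$.
4. Take $N=\lceil n/\varepsilon^2\rceil$ independent draws from $G_h$ and decrypt them to $Y_1,\dots,Y_N\in\{0,1\}^W$. Malformed draws decrypt to the zero string.

The *$J$-view* consists of $T$, the facts, and the restrictions of $Y_1,\dots,Y_N$ to $J$. We call $\mathsf E([W])$ the *full experiment*.

By Hoeffding's inequality, the empirical frequency in step 4 of any event fixed beforehand is within $\varepsilon$ of its probability under $G_h$, except with probability $2e^{-2n}$.

▶ **Fact 2: an efficiently testable property of the $J$-view has the same probability, up to $\mathrm{negl}$, in $\mathsf E(J)$ and in the full experiment.**

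The two experiments differ only in at most $mW$ ciphertexts, all under keys indexed outside $J$. The $J$-view can be computed without the corresponding secret keys. Change these ciphertexts one at a time and apply semantic security at each step. The reduction itself samples $T$, the records, and all key pairs other than the challenged one. Since security holds against circuits, a single negligible bound covers all the tests used below.

▶ **Fact 3: in the full experiment, with probability at least $1-4S\delta-\mathrm{negl}$, all but an $8S\varepsilon$ fraction of the $Y_t$ pass every check.**

Fix one check, and let $J$ be its four positions. In $\mathsf E(J)$, condition on $T$ and the keys. By Fact 1, the learner receives independent examples from $D_{pk,\pi}$, where $\pi$ is uniform on eight strings that satisfy the check. This target belongs to $\mathcal D_n$.

By (1), with probability at least $1-\delta-\mathrm{negl}$, at most a $2\varepsilon$ fraction of the $Y_t$ violate the check. This is a property of the $J$-view, so Fact 2 transfers it to the full experiment. A union bound over the $4S$ checks proves the claim.

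▶ **Fact 4: in the full experiment, except with negligible probability, every $Y_t$ that passes all checks has $(\mathrm{name}(Y_t),\mathrm{val}(Y_t))=(X_i,B_i)$ for some $i$.**

Call $Y_t$ a *forgery* if its tag is correct but its name–value pair is not a training fact. Let $J$ consist of the share positions of the input and output wires. The existence of a forgery is a property of the $J$-view.

In $\mathsf E(J)$, each record contains only independent random sharings of $X_i$, $B_i$ and $T(X_i,B_i)$, together with zeros. An adversary can therefore simulate this experiment by generating its own encryption keys and querying $T$ on the $m$ facts. It then submits the name, value and tag of a random $Y_t$.

As $N$ is polynomial, unforgeability shows that a forgery occurs with negligible probability in $\mathsf E(J)$. Fact 2 gives the same conclusion in the full experiment, and (2) completes the argument.

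▶ **Fact 5: in the full experiment, with probability at least $1-\delta-\mathrm{negl}$,**
$$\Big|\frac1N\sum_{t}(-1)^{\mathrm{val}(Y_t)}\Big|\le2\tau+2\varepsilon.$$

Let $J$ be the two share positions of $b$. In $\mathsf E(J)$, conditionally on the keys, the examples come from a member of $\mathcal D_n$ whose plaintext is uniform on four strings. Under this target, $\mathrm{val}$ is a uniform bit. By (1), with probability at least $1-\delta-\mathrm{negl}$, the fraction of indices $t$ with $\mathrm{val}(Y_t)=1$ is within $\tau+\varepsilon$ of $1/2$. Fact 2 transfers this to the full experiment.

We next express this balance using only the generated names. For a name $x$, let $\sigma(x)=(-1)^{B_i}$ for the first $i$ with $X_i=x$, and let $\sigma(x)=0$ if there is no such $i$. Put
$$\Phi=\frac1N\sum_t\sigma(\mathrm{name}(Y_t)),\qquad\theta=2\tau+4W\varepsilon.$$
Let $\mathcal G$ be the event that $|\Phi|\le\theta$ and that at least half of the $Y_t$ carry a training name. Let $J_0$ be the $2\lambda$ share positions of the name.

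▶ **Fact 6: in $\mathsf E(J_0)$, the event $\mathcal G$ has probability at least $1-W\delta-\mathrm{negl}$.**

Consider first the full experiment. The names $X_i$ are distinct except with negligible probability. Since $4S+1\le W$, the conclusions of Facts 3–5 hold together with probability at least $1-W\delta-\mathrm{negl}$.

On this event, $\sigma(\mathrm{name}(Y_t))=(-1)^{\mathrm{val}(Y_t)}$ for all but a fraction $8S\varepsilon\le1/2$ of the indices $t$. Consequently,
$$|\Phi|\le2\tau+2\varepsilon+16S\varepsilon\le\theta,$$
and $\mathcal G$ holds. Finally, $\mathcal G$ is an efficiently testable property of the $J_0$-view, so Fact 2 applies.

▶ **Fact 7: let $K=\lceil3s/\lambda\rceil+1$ and $R=\lfloor\ln(1/\delta)/5\rfloor$. For all large $n$, we have $\lceil K/R\rceil\ge1/(16\theta^2)$.**

Suppose otherwise, and work in $\mathsf E(J_0)$. Condition on the keys, and let $Q_h$ be the law of the name decrypted from a draw of $G_h$. This family of distributions is independent of the training names. By Lemma 3.1, the $Y_t$ carry at most $K$ distinct training names, except with negligible probability.

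In this experiment the learner's input does not depend on the bits $B_i$. These bits are therefore independent of the training names and of the $Y_t$. Condition on any outcome of the names and the $Y_t$ in which at most $K$ training names appear and they account for at least half of the draws. Then
$$\Phi=\sum_{i\le K}w_i\sigma_i,$$
where the weights $w_i\ge0$ are fixed with sum at least $1/2$, and the $\sigma_i$ are independent uniform signs.

Our supposition says that $1/(4\sqrt{\lceil K/R\rceil})>\theta$. By Lemma B.1, $\Phi>\theta$ with conditional probability at least $11^{-R}\ge\sqrt\delta$. If instead training names account for fewer than half of the draws, $\mathcal G$ fails by definition. Thus
$$\Pr[\mathcal G]\le1-\sqrt\delta+\mathrm{negl}.$$
On the other hand, $\delta\le1/(4W^2)$ gives $W\delta\le\sqrt\delta/2$. Since $\delta$ is at least an inverse polynomial, this contradicts Fact 6 for large $n$.

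**Conclusion.** As $n$ grows, $R\to\infty$ and $\theta\to0$. Combining Fact 7 with $K\le3s/\lambda+2$ gives
$$s\ \ge\ \frac\lambda3\left(R\Big(\frac1{16\theta^2}-1\Big)-2\right)=(1-o(1))\,\frac{\lambda\ln(1/\delta)}{240\,\theta^2}.$$
For KL, the condition $\varepsilon\le1/(4W^2)$ gives $\theta\le6\sqrt\varepsilon$. For TV, we have $\theta\le6W\varepsilon$. Since $240\cdot36<10^4$, both bounds of Theorem 3.2 follow. ∎
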